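# On Identifiability with Internal Auxiliaries under Differential Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA with auxiliary variables requires that the auxiliary stay out of the mixing function, or assumes an alignment with the same effect. We require instead that the true and learned mixings be *lawful*: their dependence on the auxiliary obeys nondegenerate algebraic differential equations, whose form and order may be unknown. Lawful mixings include every smooth auxiliary-free mixing, smooth conditional neural decoders, and solutions of evolution equations. For conditionally independent sources with smooth positive densities, we determine exactly when a model is identifiable in this class, up to permutation and auxiliary-dependent componentwise maps. It is so if and only if there is no auxiliary value at which two sources have scores that locally obey an algebraic differential equation. For a narrower class of mixings, we identify the subspaces of second-order-rich exponential families, including Gaussians, whose natural parameters obey no such equation. For mixings that are lawful in each observed source, we give a graphical recovery guarantee for any causal DAG whose relevant scores obey no such equation, even with observed colliders. These conditions on the mechanisms hold generically, and none of the results assumes volume preservation.

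## 1 INTRODUCTION

Causal representation learning (CRL) seeks the latent variables behind high-dimensional measurements [Schölkopf et al., 2021]. Independence alone does not determine them [Hyvärinen and Pajunen, 1999]. The standard remedy is an observed auxiliary $\mathbf o$ that changes the distribution of the sources $\mathbf z$ but does not enter the mixing function [Hyvärinen et al., 2019, Khemakhem et al., 2020]. We call this last requirement the *exclusion restriction*.

Kim et al. [2026] point out that physical measurements usually violate it. A measured joint angle of a robot arm predicts the other angles, but it also changes the image, so that $\mathbf x=g(\mathbf o,\mathbf z)$. They prove identifiability for such *internal* auxiliaries when $g$ preserves volume. Their proof also assumes that the map from learned to true sources does not depend on $\mathbf o$, which is the exclusion restriction moved to that map. They leave open how to remove this assumption and how to treat observed sources that are not conditioned on.

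Some restriction is needed, since otherwise each value of $\mathbf o$ poses a separate unidentifiable problem. Our starting point is that the exclusion restriction is a differential equation, $\partial_{\mathbf o}g=0$. A robot arm violates this equation but obeys others. For instance, $g=a(\mathbf z)+b(\mathbf z)\cos o+c(\mathbf z)\sin o$ satisfies $\partial_o^3g+\partial_og=0$ for all functions $a,b,c$. We show that any suitably nondegenerate law can take the place of $\partial_{\mathbf o}g=0$. The learner need not know the law, and the learned mixing may obey a different one.

Our contributions, all for smooth positive densities, are as follows. (i) For conditionally independent sources and lawful mixings, we give a necessary and sufficient condition for identifiability (Thm. 1). It resembles the "at most one Gaussian" condition of linear ICA, with differentially algebraic densities in the role of Gaussians. (ii) For a narrower class of mixings, we identify exponential-family subspaces under a nonlinear form of sufficient variability (Thm. 2). (iii) For mixings lawful in each observed source and generic mechanisms, we give a recovery guarantee for arbitrary DAGs that needs no selection of conditioning variables (Thm. 3). When the laws of the mixings have bounded order, each result needs only finitely many derivatives of the mechanisms to be algebraically independent.

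## 2 RELATED WORK

**Auxiliaries and Changing Mixings** The closest work is Kim et al. [2026], who build on the volume-preserving model of Yang et al. [2022]. We drop their volume and alignment assumptions, and in exchange we use lawfulness and a stronger variability condition. Morioka et al. [2021] let past observations enter the mixing, but their auxiliary remains excluded. Xu et al. [2026] allow domain-specific rescalings of a linear mixing. Zhang et al. [2024] and Ng et al. [2025] recover dependent sources up to graphical ambiguities under a shared mixing. We are not aware of an earlier exact criterion for an auxiliary that enters a nonparametric mixing.

**Restricted Function Classes** Other results constrain the Jacobian of the mixing [Gresele et al., 2021, Buchholz et al., 2022] or exploit nonsmooth densities [Manring and Huang, 2026]. Here the densities are smooth, and the mixing at any one value of $\mathbf o$ is unrestricted. Differential equations also describe the exceptional cases of linear ICA [Comon, 1994] and of additive and post-nonlinear causal models [Hoyer et al., 2008, Zhang and Hyvärinen, 2009].

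**Differential Algebra** The idea that a function with no algebraic differential equation cannot be built from simpler functions goes back to Hilbert and Ostrowski [1920]. Linearizing such equations with derivations is standard [Johnson, 1969]. The qualitative part of Lemma 1 is a known principle of algebraic microlocalization [van den Essen, 1986, Li, 1996], which we reprove in the form we need.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

The sources are $\mathbf s=(\mathbf o,\mathbf z)\in\mathbb R^d$. They are indexed by a nonempty observed set $O$ and a latent set $Z=[n]$. Smooth means $C^\infty$. For an index set $A$, we write $V_A=\operatorname{span}\{ds_v:v\in A\}$.

**Data Generating Process** A *model* $(p,g)$ consists of a smooth positive density $p$ on $\mathbb R^d$ and a mixing
$$\mathbf x=g(\mathbf o,\mathbf z)\in\mathbb R^m,\tag{1}$$
such that $\mathbf s\mapsto(\mathbf o,g(\mathbf s))$ is a closed smooth embedding. Every diffeomorphism $g$ of $\mathbb R^d$ qualifies. Whenever we factorize a density, the factors are smooth and positive.

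### 3.1 THE GAUGE AMBIGUITY

Two models are *equivalent* if they give the same distribution of $(\mathbf o,\mathbf x)$. Their embeddings then have the same image, namely the support of that distribution. Hence there is a diffeomorphism $h(\mathbf o,\mathbf z)=(\mathbf o,\hat{\mathbf z})$ with
$$g=\hat g\circ h,\qquad p=(\hat p\circ h)\,J,\qquad J=|\det Dh|.\tag{2}$$
We call any diffeomorphism between open sets that preserves $\mathbf o$ a *gauge*. A gauge is *componentwise* if $\hat z_{\pi(i)}=\phi_i(\mathbf o,z_i)$ for some permutation $\pi$.

The simplest source model is
$$p(\mathbf s)=p(\mathbf o)\textstyle\prod_{i=1}^np_i(z_i\mid\mathbf o).\tag{3}$$
The shear $z_i\mapsto z_i+o_j$ preserves this form, so $\phi_i$ must be allowed to depend on $\mathbf o$. Volume preservation does not force the gauge to be componentwise.

**Proposition 1** (Volume preservation is insufficient). *Let $n\ge2$ and let $p$ satisfy Eq. 3. There is a volume-preserving gauge $h$ that preserves $p$ and is not componentwise. Thus $(p,g\circ h^{-1})$ is equivalent to $(p,g)$ for every $g$.*

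The construction adapts one of Buchholz et al. [2022]. It shows that the alignment assumptions of Kim et al. cannot simply be dropped.

### 3.2 DIFFERENTIAL LAWS

**Definition 1** (Law). *A* law *of a smooth function $f$ at a point is a nonzero polynomial $\Phi$ with rational coefficients, in finitely many derivatives $\partial^\alpha f$ (including $f$ itself), that vanishes on $f$ near that point. Its* order *is that of the highest derivative it contains. For vector-valued $f$, a law may involve all components. A function of $\mathbf s_A$ is* $N$-transcendental *if, as a function of these variables alone, it has no law of order at most $N$ at any point.*

A law of a mixing helps only if it constrains the dependence on $\mathbf o$. We express this through its principal symbol. Fix an integer $w\ge1$ for the whole paper, and give $\partial^\alpha$ the weight $\|\alpha\|=w|\alpha_O|+|\alpha_Z|$. The choice $w=1$ gives the usual symbol, and larger $w$ accommodates equations such as the heat equation.

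Let $\Phi$ be a law of a scalar $f$, and let $\mu$ be the largest weight occurring in it. Its *symbol* is the following polynomial in a covector $\xi$:
$$\sigma_\Phi(\mathbf s,\xi)=\sum_{\|\alpha\|=\mu}\frac{\partial\Phi}{\partial(\partial^\alpha f)}(\mathbf s)\,\xi^\alpha.\tag{4}$$
The law *controls* a subspace $V$ of covectors at $\mathbf s$ if this polynomial is not identically zero on $V$. For nonempty $C\subseteq O$, a *$C$-plane* is a subspace $V_C+\mathbb R\xi$ with $\xi\notin V_O$.

**Definition 2** (Lawful and evolutionary maps). *A scalar function is* $C$-lawful *if, at every point of a residual set, each $C$-plane is controlled by some law. It is* evolutionary *if, at every point of a residual set, $V_O$ is controlled by some law. It has* order $r$ *if these laws can be chosen of order at most $r$. Maps are treated componentwise.* Lawful *means $O$-lawful.*

A residual set is the complement of countably many nowhere dense sets, and is dense. The laws may differ from point to point. Lawful is the weakest of these conditions, because every $O$-plane contains $V_O$ and some $C$-plane.

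**Proposition 2** (Closure). *Consider the class of $C$-lawful functions, or the class of evolutionary functions with $C=O$.*

*(a) The class contains the coordinates and all real constants. It is closed under sums, products, quotients with nonvanishing denominator, and partial derivatives.*

*(b) It contains $b\circ Y$ for every smooth $b$, if $Y$ is in the class and $D_{\mathbf z}Y$ has full row rank on a dense open set. In particular, it contains every smooth function of $\mathbf z$.*

*(c) It contains every smooth solution $\mathbf y$ of a system*
$$\partial_{o_j}\mathbf y=F\big(\mathbf a,(\partial_{\mathbf z}^\beta\mathbf y)_{|\beta|<w}\big),\qquad j\in C,$$
*where $\mathbf a$ is in the class and $F$ is rational over $\mathbb Q$ with nonvanishing denominators.*

*(d) The $C$-lawful class also contains every smooth function of $\mathbf o$, and $b\circ Y$ for every smooth $b$ and scalar $C$-lawful $Y$.*

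*(e) Let $h$ be a gauge and let $f$ be in the class. If $h$ is in the class, so are $f\circ h$ and $h^{-1}$. If $f\circ h$ is in the class and $D_{\mathbf z}f$ is injective, then $h$ is in the class.*

*The resulting orders are bounded in terms of $d$, $w$, the orders of the inputs, and the numbers of functions involved. In (e) they depend only on $d$, $w$ and the orders of the inputs.*

### 3.3 PROBLEM FORMULATION

We are given the distribution of $(\mathbf o,\mathbf x)$, and we know that the mixing belongs to one of these classes. We do not know its laws. We ask what all equivalent models in the class have in common.

Below, $N$ is a finite number that depends only on the listed arguments. Each statement also holds with no bound on the order of the mixings, provided $N=\infty$, meaning that there is no law of any order. Proofs are in App. A.

## 4 IDENTIFIABILITY RESULTS

### 4.1 AN EXACT CRITERION FOR INTERNAL SOURCES

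**Theorem 1** (Identifiability under lawful mixing). *Suppose the following assumptions hold:*

1. *The sources are conditionally independent, as in Eq. 3.*
2. *The mixing is lawful.*

*Let $\rho_i(\mathbf o,z_i)=\partial_{z_i}\log p_i(z_i\mid\mathbf o)$. Let $E_i$ be the set of $\mathbf o$ such that $\rho_i$, as a function of $(\mathbf o,z_i)$, has a law at $(\mathbf o,z_i)$ for some $z_i$. Then the following are equivalent:*

*(a) Every equivalent model satisfying 1 and 2 is related to the true one by a componentwise gauge.*

*(b) The sets $E_1,\dots,E_n$ are pairwise disjoint.*

*Moreover, if both mixings have order $r$, the gauge is componentwise as soon as all but at most one of the scores are $N$-transcendental, where $N=N(d,w,r)$.*

For real-analytic densities, a law that holds near one point holds everywhere. Condition (b) then says that **at most one score obeys an algebraic differential equation**.

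The idea of the proof is to perturb the identity in Eq. 2. The perturbation of a transcendental score is an arbitrary function of $(\mathbf o,z_i)$. The perturbation of the gauge satisfies a linear equation that controls the plane spanned by $d\mathbf o$ and $dz_i$, so it cannot absorb that function. Only a learned factor depending on the same plane can do so.

**Remark 1** (Counterfactuals). A componentwise gauge preserves each conditional quantile $q_i$ of $z_i$ given $\mathbf o$, or replaces it by $1-q_i$. The choice is the same everywhere, since $\partial_{z_i}\phi_i$ has constant sign. Under Thm. 1(b), all equivalent models satisfying 1 and 2 therefore agree on the observation obtained by changing $\mathbf o$ while holding these quantiles fixed.

### 4.2 EXPONENTIAL FAMILIES AND SUBSPACES

Gaussian scores obey $\partial_{z_i}^2\rho_i=0$, so two Gaussian sources are never identifiable among all lawful mixings. The reason is that a lawful mixing can absorb arbitrary functions of $\mathbf o$. An evolutionary mixing cannot.

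**Theorem 2** (Subspace identifiability under evolutionary mixing). *Consider two equivalent models, and suppose the following assumptions hold:*

1. *The true blocks $\mathbf z_{c_1},\dots,\mathbf z_{c_M}$ are independent given $\mathbf o$, with*
$$p_j(\mathbf z_{c_j}\mid\mathbf o)\propto\exp\big(Q_j(\mathbf z_{c_j})+\lambda_j(\mathbf o)^\top T_j(\mathbf z_{c_j})\big)$$
*for smooth $Q_j,\lambda_j,T_j$.*
2. *For each $j$, on a dense set of $\mathbf z_{c_j}$, the vectors $(\nabla T_{j\nu},\operatorname{vech}\nabla^2T_{j\nu})$, indexed by $\nu$, span their ambient space.*
3. *Both mixings are evolutionary of order $r$. The learned sources split into blocks that are independent given $\mathbf o$, with no parametric restriction.*
4. *The map $\lambda=(\lambda_1,\dots,\lambda_M)$ is $N$-transcendental, where $N=N(d,w,r,\dim\lambda)$.*

*Then each true block is a function of $\mathbf o$ and a single learned block. If there are at least $M$ learned blocks, there are exactly $M$, and the gauge is a permutation of blocks followed by $\mathbf o$-dependent invertible maps within blocks.*

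Assumption 2 holds for Gaussian blocks, whose statistics are the monomials of degrees one and two. Assumption 4 is a nonlinear form of sufficient variability. Khemakhem et al. [2020] exclude affine relations among the natural parameters, whereas we exclude polynomial relations among them and their derivatives.

### 4.3 GRAPH-GUIDED RECOVERY WITHOUT SELECTION

Now let $p=\prod_vp_v(s_v\mid\mathbf s_{\mathrm{pa}(v)})$ factorize over a DAG $\mathcal G$, with observed nodes in any position. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. Let $\mathcal A(\mathcal G)$ consist of the families that are maximal under inclusion and contain both an observed and a latent node. Define
$$I(i)=\bigcap\{A\in\mathcal A(\mathcal G):i\in A\},$$
where an empty intersection is the set of all nodes.

**Theorem 3** (Recovery in a causal DAG). *Consider two equivalent models, and suppose the following assumptions hold:*

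1. *Both mixings are $\{j\}$-lawful of order $r$ for every $j\in O$.*
2. *For each $v$ whose family is in $\mathcal A(\mathcal G)$, the score $\partial_{s_v}\log p_v$ is $N$-transcendental as a function of that family, where $N=N(d,w,r)$.*
3. *The learned density factorizes over a DAG $\hat{\mathcal G}$. Either $\hat{\mathcal G}=\mathcal G$, or the learned model also satisfies Assumption 2.*

*Then there is a permutation $\pi$ of the nodes that fixes every observed node and carries $\mathcal A(\mathcal G)$ onto $\mathcal A(\hat{\mathcal G})$, such that each $\hat z_{\pi(i)}$ is a function of $\mathbf s_{I(i)}$ alone.*

If every family containing $i$ lies in $\mathcal A(\mathcal G)$, the set $I(i)$ cannot be reduced. Indeed, any other $l\in I(i)$ is then a parent of $i$ and of all its children, so the shear $z_i\mapsto z_i+s_l$ preserves the factorization.

## 5 EXAMPLES

**Mixings** By Prop. 2, a finite computation graph is $C$-lawful for every $C$ if it uses arithmetic, smooth scalar activations, and arbitrary smooth modules. Each module may read $\mathbf z$ alone, $\mathbf o$ alone, or an intermediate vector with full-row-rank $\mathbf z$-Jacobian. The order is bounded in terms of the architecture and $w$, whatever the parameters and modules are. This covers conditioning by concatenation or feature-wise modulation, smooth coupling flows, and sums $\sum_la_l(\mathbf o)b_l(\mathbf z)$. It also covers a pixel that reads an arbitrary texture at a position given by forward kinematics, under the same rank condition.

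Such a graph is evolutionary if it has no arbitrary module of $\mathbf o$ and its activations come from polynomial ODE systems. Examples are $\tanh$, softplus, GELU and $\cos$. For instance, $y=\tanh Y$ satisfies $\partial_{o_j}y=(1-y^2)\partial_{o_j}Y$, so Prop. 2(c) applies.

**Mechanisms** The transcendence conditions are generic in the following sense.

**Proposition 3.** *Let $f$ be a random smooth map. Suppose that at each rational point its derivatives of order at most $N$ have a joint Lebesgue density (for each finite order, if $N=\infty$). Then $f$ is almost surely $N$-transcendental.*

*Proof.* A law holds on an open set, hence at a rational point. There are countably many pairs of a rational point and a nonzero rational polynomial, and each gives a null event. □

For finite $N$, this applies to the score of $p_v\propto\exp(\theta-s_v^{2N+2})$, for almost every polynomial $\theta$ of degree $N+1$ in the family of $v$. For $N=\infty$, it applies to $p_v\propto\exp(\theta-s_v^2)$ with $\theta$ a Gaussian process with squared-exponential kernel. For Thm. 2, it applies to scalar Gaussian sources whose means and log-variances are independent such processes, or almost any polynomials of degree $N$.

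**Graphs** The collider example of Kim et al. [2026, Fig. 1d] has $O=\{2,4\}$ and maximal families $\{1,4\}$, $\{3,4\}$ and $\{1,2,3\}$. Their selection rule leaves the collider $s_2$ unconditioned, and their theorem does not apply. Here $I(1)=\{1\}$ and $I(3)=\{3\}$. Under the assumptions of Thm. 3, both latents are recovered up to invertible scalar maps that do not depend on $\mathbf o$. The collider is what removes that dependence.

Next, take a chain $z_1\to\dots\to z_n$ with one observed parent $o$ of every node. The latents form a single dependent cluster given $o$. Even so, $I(i)=\{o,z_i\}$ for every $1<i<n$.

## 6 CONCLUSION

An auxiliary can identify latent sources while also entering the mixing. It suffices that its direct effect obey a nondegenerate differential law while its statistical effect obeys none. For conditionally independent sources with smooth positive densities and lawful mixings, Thm. 1 locates the exact boundary. Thms. 2 and 3 carry the principle to exponential-family subspaces and causal DAGs under their respective conditions.

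## References

S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

J. Johnson. Kähler differentials and differential algebra. *Annals of Mathematics*, 89, 1969.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

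K. Kim, H. Nam, I. Hwang, and S. Lee. On causal representation learning with internal auxiliaries. *UAI*, PMLR 337:3061–3082, 2026.

S. Lang. *Algebra*. Springer, 3rd edition, 2002.

H. Li. Lifting Ore sets of Noetherian filtered rings and applications. *Journal of Algebra*, 179, 1996.

I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

H. Morioka, H. Hälvä, and A. Hyvärinen. Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*, 2021.

I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. *AISTATS*, 2025. arXiv:2604.23800.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8, 1920.

B. Schölkopf et al. Toward causal representation learning. *Proceedings of the IEEE*, 109, 2021.

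A. van den Essen. Modules with regular singularities over filtered rings. *Publ. RIMS*, 22:849–887, 1986.

D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

X. Yang et al. Nonlinear ICA using volume-preserving transformations. *ICLR*, 2022.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

K. Zhang, S. Xie, I. Ng, and Y. Zheng. Causal representation learning from multiple distributions: A general setting. *ICML*, 2024.

# Supplementary Material

## A THEORETICAL ANALYSIS

A quantity is *bounded* if it is at most a function of $d$, $w$, and the finite sizes and orders in the hypotheses. When no bound on the order is assumed, the same proofs apply with "finite" in place of "bounded".

### A.1 PROOF OF PROPOSITION 1

Fix $\mathbf o^*$. For $i=1,2$, choose a compact interval at whose endpoints $p_i(\cdot\mid\mathbf o^*)$ is less than half its maximum over the interval. This is possible because $p_i(\cdot\mid\mathbf o^*)$ is integrable. Let $f=p_1p_2$, and let $f^*$ be its maximum over the resulting rectangle at $\mathbf o^*$. On the boundary of the rectangle, $f<f^*/2$ for all $\mathbf o$ near $\mathbf o^*$.

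Set $H=\chi(\mathbf o)\eta(f)$ on the rectangle and $H=0$ outside. Here $\chi$ is a narrow bump at $\mathbf o^*$, and $\eta$ is smooth, zero up to $f^*/2$, and increasing afterwards. The field $(\partial_{z_2}H)\partial_{z_1}-(\partial_{z_1}H)\partial_{z_2}$ is nonzero and divergence-free, and it annihilates $f$. Its flow for a small time is a gauge $h\ne\mathrm{id}$ that preserves volume and $p$.

This gauge is the identity whenever $(z_1,z_2)$ is outside a bounded set. A componentwise gauge with that property is the identity, so $h$ is not componentwise. □

### A.2 VARIATIONS OF TAYLOR SERIES

**Typical points.** Fix finitely many smooth functions on an open set. There are countably many rational polynomials in their derivatives, and the zero set of each has nowhere dense boundary. A point $\mathbf s_0$ outside all these boundaries is *typical*, and typical points form a residual set.

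At a typical point, any such polynomial that vanishes at $\mathbf s_0$ vanishes nearby. The germs of these polynomials therefore form a domain whose nonzero elements are nonzero at $\mathbf s_0$. Its fraction field $K$ consists of smooth germs and is closed under differentiation. Evaluation at $\mathbf s_0$ is injective on $K$, and Taylor expansion embeds $K$ in $\mathbb R[[\mathbf t]]$, where $\mathbf t=\mathbf s-\mathbf s_0$.

Let $D=K[\partial_1,\dots,\partial_d]$ be the ring of differential operators, acting on $\mathbb R[[\mathbf t]]$. The symbol $\sigma(P)\in K[\xi]$ of an operator is its part of highest weight, and $\sigma(PP')=\sigma(P)\sigma(P')$. We say that $P$ *controls* $V$ if its symbol at $\mathbf s_0$ is not identically zero on $V$. A product of operators that control $V$ controls $V$. We write $P|_A$ for the operator obtained by deleting all monomials that contain some $\partial_l$ with $l\notin A$. Then $Pu=P|_Au$ for every series $u$ in $\mathbf t_A$.

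**Variations.** Let $\delta$ range over the derivations of the field $\mathbb R$, that is, the additive maps $\mathbb R\to\mathbb R$ satisfying the Leibniz rule. Apply $\delta$ to each coefficient of a Taylor series. This gives a derivation of $\mathbb R[[\mathbf t]]$ that kills $\mathbb Q$ and commutes with each $\partial_i$. We use three facts.

**(V1)** If $F$ is a rational expression over $\mathbb Q$ in derivatives of $f_1,\dots,f_q\in K$, then $\delta F=\sum_aL_a\delta f_a$ with $L_a\in D$ independent of $\delta$. In particular, a law $\Phi$ of $f$ gives $P_\Phi\,\delta f=0$, where $P_\Phi=\sum_\alpha\frac{\partial\Phi}{\partial(\partial^\alpha f)}\partial^\alpha$ is its linearization.

**(V2)** Expand $b$ at $Y(\mathbf s_0)$ and put $\delta^Yb=\delta b-\sum_l\delta(Y_l(\mathbf s_0))\,\partial_lb$. Applying $\delta$ termwise to $b\circ Y=\sum_\beta b_\beta\,(Y-Y(\mathbf s_0))^\beta$ gives
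$$\delta(b\circ Y)=(\delta^Yb)\circ Y+\textstyle\sum_l(\partial_lb\circ Y)\,\delta Y_l.\tag{5}$$
The linearization of any law of $b$ kills $\delta b$ and each $\partial_lb$, so it kills $\delta^Yb$.

**(V3)** Let $\mathbf a\in\mathbb R^q$. A vector $\gamma$ equals $\delta\mathbf a$ for some $\delta$ if and only if $\nabla\Phi(\mathbf a)\cdot\gamma=0$ for every rational polynomial with $\Phi(\mathbf a)=0$. Indeed, this condition defines a derivation $\mathbb Q(\mathbf a)\to\mathbb R$, and derivations extend through field extensions in characteristic zero [Lang, 2002, Ch. VIII, §5].

### A.3 ELIMINATION

**Lemma 1.** *Let $K$ be any field with $d$ commuting derivations, and give the derivations positive integer weights. Let $P\in D$ be nonzero of weight $\mu$. Let $G$ be a $q\times q$ matrix over $D$ with entries of weight less than $\mu$, and let $L\in D^q$ be a row. Then there are $R\in D$, a row $S\in D^q$, and $\kappa\ge1$ such that*
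$$\sigma(R)=\sigma(P)^\kappa,\qquad RL=S(PI-G).$$
*The weights of $R$ and $S$ are bounded in terms of $d$, $q$, and the weights of the derivations, $P$ and $L$.*

*Proof.* Let $D_e$ denote the operators of weight at most $e$. Let $\mathcal M=D^q/D^q(PI-G)$, and let $\mathcal M_e$ be the image of $D_e^q$. For $Y\in D_e^q$ we have
$$PY=YP+[P,Y]\equiv YG+[P,Y].$$
The right side has weight at most $e+\mu-1$, so $P\mathcal M_e\subseteq\mathcal M_{e+\mu-1}$.

Let $y\in\mathcal M_\ell$ be the class of $L$, where $\ell$ is the weight of $L$. Give $Dy$ the induced filtration. Its graded module is a submodule of the finitely generated $K[\xi]$-module $\operatorname{gr}\mathcal M$. By Hilbert's basis theorem, it is generated by the leading classes of finitely many elements $U_iy\in\mathcal M_{e_i}$, with $e_i\ge0$. Let $c$ bound the weights of the $U_i$. Subtracting leading classes and inducting on $e$ gives
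$$Dy\cap\mathcal M_e\subseteq\textstyle\sum_iD_{e-e_i}U_iy\subseteq D_{e+c}\,y.$$
Take $\kappa=\ell+c+1$. Since $P^\kappa y\in\mathcal M_{\ell+\kappa(\mu-1)}$, we have $P^\kappa y=R'y$ for some $R'$ of weight at most $\kappa\mu-1$. Then $R=P^\kappa-R'$ has symbol $\sigma(P)^\kappa$ and kills $y$, as required.

For the bound, fix $d$, $q$ and the weights. The assertion that $\kappa$ and the weights of $R,S$ can be taken at most $k$ is a first-order statement $\theta_k$ about the finitely many coefficients of $P,G,L$, in the language of differential fields. We have $\theta_k\Rightarrow\theta_{k+1}$, and every instance satisfies some $\theta_k$. By the compactness theorem, a single $k$ works for all instances. □

Fix a typical point and a subspace $V$. A family of series $u=(u_\delta)$ is *tame* if one operator $P\in D$ that controls $V$ kills every $u_\delta$. We write $\delta f$ for the family $(\delta f)_\delta$.

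**Lemma 2.** *The following hold, and all resulting weights and orders are bounded.*

*(i) If $u_1,\dots,u_q$ are tame and $L_1,\dots,L_q\in D$, then $\sum_jL_ju_j$ is tame.*

*(ii) If $P$ controls $V$, $G$ has smaller weight, and $(PI-G)u$ has tame entries, then $u$ has tame entries.*

*(iii) For $f\in K$, the family $\delta f$ is tame if and only if a law of $f$ at $\mathbf s_0$ controls $V$.*

*(iv) Let $f_1,\dots,f_q\in K$ depend only on $\mathbf s_A$. Suppose $\sum_\nu W_\nu\,\delta f_\nu=0$ for all $\delta$, where $W_\nu\in D$ and some $W_\nu|_A\ne0$. Then $(f_1,\dots,f_q)$ has a law in the variables $\mathbf s_A$ whose order is at most the largest order of the $W_\nu$.*

*Proof.* (i) Let $P_j$ control $V$ and kill $u_j$. By Lemma 1 with $G=0$, choose successively $R_j$ such that $\sigma(R_j)$ is a power of $\sigma(P_j)$ and
$$R_j(R_{j-1}\cdots R_1L_j)\in DP_j.\tag{6}$$
The product $R_q\cdots R_1$ controls $V$ and kills the sum.

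(ii) Apply Lemma 1 with $L$ the $a$-th unit row. Then $Ru_a=S(PI-G)u$ is tame by (i). Since $R$ controls $V$, the family $u_a$ is tame.

(iii) One direction is (V1). Conversely, let $P=\sum c_\alpha\partial^\alpha$ have weight $\mu$, control $V$, and kill every $\delta f$. Put $\mathbf a=(\partial^\alpha f(\mathbf s_0))_{\|\alpha\|\le\mu}$. Evaluating at $\mathbf t=0$ gives $\sum_\alpha c_\alpha(\mathbf s_0)\,\delta a_\alpha=0$ for all $\delta$.

By (V3) and linear duality, $(c_\alpha(\mathbf s_0))_\alpha$ is a real combination of gradients $\nabla\Phi(\mathbf a)$ with $\Phi(\mathbf a)=0$. For at least one such $\Phi$, the weight-$\mu$ part of the gradient defines a polynomial that is nonzero on $V$. This $\Phi$ is a law because $\mathbf s_0$ is typical, and it controls $V$.

(iv) Replace each $W_\nu$ by $W_\nu|_A$ and evaluate at $\mathbf t=0$. Nonzero elements of $K$ are nonzero at $\mathbf s_0$. We thus obtain a nontrivial linear relation among the numbers $\delta(\partial^\alpha f_\nu(\mathbf s_0))$, valid for all $\delta$. By (V3), the numbers $\partial^\alpha f_\nu(\mathbf s_0)$ involved are algebraically dependent over $\mathbb Q$. By typicality, this dependence is a law. □

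### A.4 PROOF OF PROPOSITION 2

Work at a point that is typical for all the functions involved, including the $\partial_lb\circ Y$, and that lies in the residual sets given by the hypotheses. Let $V$ be a $C$-plane, or $V_O$ in the evolutionary case. In both cases $do_j\in V$ for $j\in C$. By Lemma 2(iii), it suffices to show that the relevant variation is tame.

(a) Constants and coordinates obey $\partial_{o_j}^2f=0$. The remaining claims follow from (V1) and Lemma 2(i).

(b) Take the point in the dense open set, and let
$$X=\partial_{o_j}-\beta\cdot\partial_{\mathbf z},\qquad\beta=(D_{\mathbf z}Y)^\top\big(D_{\mathbf z}Y\,(D_{\mathbf z}Y)^\top\big)^{-1}\partial_{o_j}Y.$$
This operator lies in $D$, and its symbol equals $1$ at $do_j$. It kills $Y$, hence also $(\delta^Yb)\circ Y$. Every term on the right of Eq. 5 is therefore tame.

(c) By (V1), $(\partial_{o_j}I-G)\delta\mathbf y$ is a $K$-linear combination of the entries of $\delta\mathbf a$, where $G$ has weight less than $w$. Apply Lemma 2(i) and (ii).

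(d) A function of $\mathbf o$ obeys $\partial_{z_i}f=0$ for every $i$, and one of these laws controls any given $C$-plane. For scalar $Y$, either $D_{\mathbf z}Y\ne0$ at the typical point and (b) applies, or $D_{\mathbf z}Y=0$ nearby and $b\circ Y$ is locally a function of $\mathbf o$.

(e) Let $\hat\partial_l=\sum_i(Dh)^{-1}_{il}\,\partial_i\in D$ be the derivatives in the coordinates $\hat{\mathbf s}=h(\mathbf s)$. Then $(\partial^\alpha f)\circ h=\hat\partial^\alpha(f\circ h)$ has entries in $K$. Since $h$ preserves $\mathbf o$, each latent $\hat\partial_i$ involves only $\partial_{\mathbf z}$. For $j\in O$, the operator $\hat\partial_j$ equals $\partial_{o_j}$ plus terms in $\partial_{\mathbf z}$.

Rewriting an operator in the coordinates $\mathbf s$ therefore preserves its weight. It also composes the symbol at the base point with an invertible linear map $\Lambda$ that fixes $V_O$ pointwise. Thus $\Lambda V$ is again a $C$-plane, or is $V_O$.

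For each component $f_a$, choose a law at $h(\mathbf s_0)$ that controls $\Lambda V$. By (V2), its rewritten linearization controls $V$ and kills $u_a=(\delta^hf_a)\circ h$. So $u$ has tame entries, and Eq. 5 reads
$$\delta(f\circ h)=u+(D_{\mathbf o}f\circ h)\,\delta\mathbf o+(D_{\mathbf z}f\circ h)\,\delta\hat{\mathbf z}.$$
If $\delta\hat{\mathbf z}$ is tame, so is the left side. If the left side is tame and $D_{\mathbf z}f$ is injective, choose $n$ rows that form an invertible matrix and solve for $\delta\hat{\mathbf z}$. Only $n$ components of $f$ are used, so the bound does not depend on its dimension. The claim about inverses follows from this second case and $h\circ h^{-1}=\mathrm{id}$.

Every step invokes Lemma 2 a bounded number of times, which gives the bounds on the orders. □

By Eq. 2 and Prop. 2(e), the gauge between two equivalent models in one of our classes belongs to the same class, with bounded order. This is all that the identifiability proofs below use about the mixings.

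### A.5 MATCHING THE FACTORS

Write $\hat V_B(\mathbf s)=\operatorname{span}\{d\hat s_l(\mathbf s):l\in B\}$.

**Lemma 3.** *Let $p=\prod_{A'}p_{A'}(\mathbf s_{A'})$ and $\hat p=\prod_B\hat p_B(\hat{\mathbf s}_B)$ be related by a $C$-lawful gauge of order $r$. Let $A$ be a scope of $p$ that is contained in no other scope and satisfies $C\subseteq A\not\subseteq O$. Fix $v\in A$, put $\rho=\partial_vp_A/p_A$, and let $U$ be open. Suppose that $\rho$ has no law in $\mathbf s_A$ of order at most $N(d,w,r)$ at any point of $U$. Then at every $\mathbf s\in U$,*
$$V_A\subseteq\hat V_B(\mathbf s)\quad\text{for some scope }B\text{ of }\hat p.$$

*Proof.* The conclusion is a closed condition on $\mathbf s$. It therefore suffices to prove it at points that are typical for $h$, the $p_{A'}$ and the $\hat p_B\circ h$, and that lie in the residual set where $h$ has its laws. Suppose it fails at such a point. Applying $\delta$ to Eq. 2 gives
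$$\frac{\delta p_A}{p_A}=\sum_B\frac{\delta(\hat p_B\circ h)}{\hat p_B\circ h}+\frac{\delta J}{J}-\sum_{A'\ne A}\frac{\delta p_{A'}}{p_{A'}}.$$
Apply $\partial_v$, which turns the left side into $\delta\rho$. Using (V1) and (V2), we obtain $\delta\rho=\sum_jL_ju_j$. The number of terms and the weights of the $L_j\in D$ are bounded. Each $u_j$ is of one of three kinds, and is killed by an operator $P_j$ that controls $V_A$:

1. $u_j=\delta h_l$. Take the linearization of a law that controls a $C$-plane contained in $V_A$.
2. $u_j=\delta p_{A'}$ with $A'\ne A$. Take $\partial_l$ with $l\in A\setminus A'$.
3. $u_j=(\delta^h\hat p_B)\circ h$, which is a series in the variables $\hat{\mathbf s}_B$ alone. Since $V_A\not\subseteq\hat V_B$, some $l\notin B$ has $\hat\partial_l\mathbf s_A\ne0$ at $\mathbf s_0$. Take $\hat\partial_l$.

In the first case symbols are taken with the weight $w$. In the other two, all derivatives have weight $1$.

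Choose $R_j$ as in Eq. 6, applying Lemma 1 with the weights appropriate to $P_j$. Put $W_0=1$ and $W_j=R_jW_{j-1}$. The final operator $W$ has bounded order and kills every $\delta\rho$.

We claim that $W_j|_A\ne0$ for all $j$. The operators with zero restriction form the left ideal $\sum_{l\notin A}D\partial_l$, so
$$W_j|_A=\big(R_j\cdot W_{j-1}|_A\big)\big|_A.$$
In the weights used for $R_j$, the product in parentheses has symbol $\sigma(R_j)\,\sigma(W_{j-1}|_A)$. Both factors are nonzero on $V_A$, the second by induction. This proves the claim.

Lemma 2(iv) now gives a law of $\rho$ of bounded order. Taking $N$ to be this bound yields a contradiction. □

### A.6 PROOF OF THEOREM 1

**(b) implies (a).** The sets $E_i$ are open and disjoint. Hence the open balls in $\mathbf o$-space that meet at most one $E_i$ have dense union. Fix such a ball $\mathcal O$, and relabel so that it misses $E_1,\dots,E_{n-1}$.

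Apply Lemma 3 on $\mathcal O\times\mathbb R^n$ with $C=O$ and $A=O\cup\{i\}$, for each $i<n$. Comparing dimensions, at each point we have $V_{O\cup\{i\}}=\hat V_{O\cup\{\pi(i)\}}$ for a unique index $\pi(i)$, and $\pi$ is injective. The sets on which $\pi(i)$ takes a given value are closed and disjoint, so $\pi(i)$ is constant by connectedness. Thus $\hat z_{\pi(i)}=\phi_i(\mathbf o,z_i)$ for $i<n$.

Let $\pi(n)$ be the remaining index. Since $Dh$ is invertible, $\partial_{z_n}\hat z_{\pi(n)}$ is nonzero and has constant sign. For fixed $\mathbf o$, the gauge carries one product density to the other, so each $\phi_i$ matches the corresponding marginals. Cancelling these factors in Eq. 2 gives
$$p_n(z_n\mid\mathbf o)=\hat p_{\pi(n)}(\hat z_{\pi(n)}\mid\mathbf o)\,\big|\partial_{z_n}\hat z_{\pi(n)}\big|.$$
Hence $z_n\mapsto\hat z_{\pi(n)}$ is the unique monotone transport of that orientation between these two densities. In particular, it does not depend on $z_1,\dots,z_{n-1}$.

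So $D_{\mathbf z}\hat{\mathbf z}$ is a scaled permutation matrix on a dense subset of $\mathbb R^d$. By continuity and invertibility it is one everywhere, and by connectedness the permutation is constant. The gauge is therefore componentwise. The finite-order statement follows from the same argument with $\mathcal O$ the whole space.

**(a) implies (b).** Suppose that $E_1\cap E_2\ne\emptyset$. Then there is a nonempty open set
$$U=\{\mathbf s:(\mathbf o,z_1)\in U_1,\ (\mathbf o,z_2)\in U_2\}$$
such that $\rho_i$ obeys one fixed law on $U_i$, for $i=1,2$. Put $F_i(\mathbf o,z_i)=\int_0^{z_i}p_i(y\mid\mathbf o)\,dy$.

Substitute $\rho_i=\partial_{z_i}^2F_i/\partial_{z_i}F_i$ into that law and clear denominators. The resulting polynomial is nonzero, because every finite jet of $\rho_i$ is realized by some $F_i$. So $F_i$ has a law in $(\mathbf o,z_i)$ on $U_i$.

At a typical point, choose such a law of least degree. Its partial derivative with respect to any variable it contains has smaller degree. That derivative is not a law, so it is nonzero at the point. The chosen law therefore controls $V_{O\cup\{i\}}$. Every other $O$-plane is controlled by a law $\partial_{z_l}F_i=0$ with $l\ne i$. Hence the gauge
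$$\Psi(\mathbf s)=(\mathbf o,F_1,F_2,z_3,\dots,z_n)$$
is lawful on $U$. It carries $p$ to a density on $\Psi(U)$ that does not depend on $\mathbf u=(F_1,F_2)$.

Choose closed balls $\mathcal O$ and $\mathcal U$ with $\mathcal O\times\mathcal U\times\mathbb R^{n-2}\subset\Psi(U)$, and let $\mathbf u^*$ be the center of $\mathcal U$. Let $\Theta$ rotate $\mathbf u$ about $\mathbf u^*$ by the angle $\chi(\mathbf o)\,\eta(|\mathbf u-\mathbf u^*|^2)$. Here $\chi$ and $\eta$ are nonzero bump functions, chosen so that the angle is supported inside $\mathcal O\times\mathcal U$. The map $\Theta$ preserves volume, and it is lawful by Prop. 2(a) and (d).

Extend $h=\Psi^{-1}\circ\Theta\circ\Psi$ by the identity outside $U$. This is a lawful gauge of $\mathbb R^d$ that preserves $p$. It is not the identity, but it is the identity outside a bounded set of $(z_1,z_2)$, so it is not componentwise. By Prop. 2(e), the model $(p,g\circ h^{-1})$ is lawful. It is equivalent to $(p,g)$, so (a) fails. □

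### A.7 PROOF OF THEOREM 2

List all the statistics as $T_\nu$, with parameters $\lambda_\nu$, and put $Q=\sum_jQ_j$. Let $\hat z_a$ and $\hat z_b$ belong to different learned blocks. Following Hyvärinen et al. [2019], apply $\hat\partial_a\hat\partial_b$ to the logarithm of Eq. 2. This operator kills $\log\hat p\circ h$, and each of its two factors kills functions of $\mathbf o$. We obtain
$$\sum_\nu\lambda_\nu\gamma_\nu+\gamma_0=0,\qquad\gamma_\nu=\hat\partial_a\hat\partial_bT_\nu,\qquad\gamma_0=\hat\partial_a\hat\partial_b(Q-\log J).\tag{7}$$
The functions $\gamma_\nu$ and $\gamma_0$ are rational in derivatives of $h$, $T$ and $Q$. By Prop. 2 they are evolutionary of bounded order.

Work at a typical point where they have their laws, and take $V=V_O$. Varying Eq. 7 shows that
$$\sum_\nu\gamma_\nu\,\delta\lambda_\nu=-\sum_\nu\lambda_\nu\,\delta\gamma_\nu-\delta\gamma_0$$
is tame. Let $R$ be an operator of bounded order that controls $V_O$ and kills this family.

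If some $\gamma_\nu$ is nonzero at the point, then the composite operator $R\gamma_\nu$ controls $V_O$, so $(R\gamma_\nu)|_O\ne0$. Lemma 2(iv) then gives a law of $\lambda$ of bounded order. Taking $N$ to be this bound contradicts Assumption 4. Thus every $\gamma_\nu$ vanishes on a dense set, and hence everywhere.

Fix a true block $c_j$, and put $\mathbf u=\hat\partial_a\mathbf z_{c_j}$ and $\mathbf v=\hat\partial_b\mathbf z_{c_j}$. For each statistic of that block,
$$0=\gamma_\nu=\nabla T_\nu\cdot\hat\partial_a\hat\partial_b\mathbf z_{c_j}+\mathbf u^\top(\nabla^2T_\nu)\,\mathbf v.$$
By Assumption 2 and continuity, $\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top=0$ everywhere. Hence $\mathbf u=0$ or $\mathbf v=0$ at each point.

So at each point exactly one learned block $B$ satisfies $V_{c_j}\subseteq\hat V_{O\cup B}$. The sets of points assigned to different blocks are closed and disjoint, so $B$ is constant. This proves the first claim.

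Modulo $V_O$, the true blocks and the learned blocks give two direct sum decompositions of the same space. Each learned summand is therefore the sum of the true summands assigned to it. There are thus at most $M$ learned blocks, and if there are $M$ the assignment is a bijection that preserves dimensions. For each $\mathbf o$, the diffeomorphism $h(\mathbf o,\cdot)$ is then a product of maps between matched blocks, each of which is invertible. □

### A.8 PROOF OF THEOREM 3

Write $\mathcal A=\mathcal A(\mathcal G)$ and $\hat{\mathcal A}=\mathcal A(\hat{\mathcal G})$. Distinct nodes of a DAG have distinct families. So Lemma 3 applies to each $A\in\mathcal A$, with $C=\{j\}$ for any $j\in A\cap O$. At every point it gives $V_A\subseteq\hat V_B$ for a learned family $B$, which we may take to be maximal.

Since $\hat V_B\cap V_O=V_{B\cap O}$, the family $B$ contains both an observed and a latent node, so $B\in\hat{\mathcal A}$. Therefore
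$$\Sigma:=\bigcup_{A\in\mathcal A}V_A\ \subseteq\ \hat\Sigma:=\bigcup_{B\in\hat{\mathcal A}}\hat V_B(\mathbf s).$$

We claim that equality holds. If the learned model satisfies Assumption 2, this follows by symmetry. If $\hat{\mathcal G}=\mathcal G$, then $\hat\Sigma=\Gamma\Sigma$ with $\Gamma=Dh(\mathbf s)^\top$. The decreasing chain of algebraic sets $\Sigma\supseteq\Gamma^{-1}\Sigma\supseteq\Gamma^{-2}\Sigma\supseteq\cdots$ stabilizes. Since $\Gamma$ is invertible, this forces $\Gamma\Sigma=\Sigma$.

A subspace contained in a finite union of subspaces lies in one of them. So at each point there is a unique bijection $\beta:\mathcal A\to\hat{\mathcal A}$ with $V_A=\hat V_{\beta(A)}$. Each bijection holds on a closed set, so $\beta$ is constant by connectedness.

Comparing dimensions of intersections gives
$$\Big|\bigcap_{A\in\mathcal B}A\Big|=\Big|\bigcap_{A\in\mathcal B}\beta(A)\Big|\qquad\text{for every }\mathcal B\subseteq\mathcal A.$$
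By inclusion–exclusion, each pattern of membership in the families is shared by equally many nodes on the two sides. An observed node $j$ has the same pattern on both sides, since $j\in A\iff do_j\in V_A\iff j\in\beta(A)$. Hence there is a permutation $\pi$ that fixes the observed nodes and satisfies $\pi(A)=\beta(A)$ for all $A\in\mathcal A$. Finally,
$$d\hat z_{\pi(i)}\in\bigcap_{A\in\mathcal A,\ i\in A}V_A=V_{I(i)}$$
at every point of $\mathbb R^d$, so $\hat z_{\pi(i)}$ is a function of $\mathbf s_{I(i)}$. □

## B LIMITATIONS AND FUTURE WORK

**Scope of the Mixing Classes.** Both the true and the learned mixing must belong to the stated class. An arbitrary smooth renderer applied to a representation that determines both $\mathbf o$ and $\mathbf z$ is excluded. Prop. 1 shows that some such exclusion is necessary.

**Size of $N$.** Our bound comes from a compactness argument, and we do not estimate it. Explicit bounds for particular architectures would be useful.

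**Population-Level Guarantees.** The results assume smooth positive densities and exact equality of distributions. They provide neither an estimation algorithm nor stability under approximation.

**Completeness.** Thm. 1 is an exact characterization, whereas Thms. 2 and 3 give sufficient conditions. In particular, families outside $\mathcal A(\mathcal G)$ may identify more than $I(i)$ indicates.
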